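# A SHORT PROOF OF THE SEMILOCAL CONVERGENCE OF NEWTON'S METHOD UNDER THE $(\gamma_0,\gamma)$ CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of a corrected form of Argyros's semilocal theorem [1] for Newton's method, under his $(\gamma_0,\gamma)$ condition and the criterion $\alpha\le 3-2\sqrt2$. One scalar inequality, used twice, bounds the majorizing sequence, and one mean value estimate gives both uniqueness statements. The printed theorem needs two corrections, as we show by counterexamples. Its recurrence must use the Taylor remainder, which sharpens the error bounds. Its larger uniqueness ball requires a center condition on that ball.

**AMS (MOS) Subject Classification Codes:** 65J15, 65H10, 49M15.

**Key Words:** *Newton's method, Banach space, semilocal convergence, gamma condition, majorizing sequence, uniqueness ball.*

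## 1. Introduction

Let $X$ and $Y$ be Banach spaces, $D\subseteq X$ a convex set, and $F:D\to Y$ a Fréchet-differentiable operator. We seek a solution of

$$F(x)=0 \tag{1.1}$$

as the limit of the Newton iterates

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\qquad(n\ge0), \tag{1.2}$$

where $x_0\in D$ and $F'(x_0)$ has a bounded inverse. Open and closed balls are written $U$ and $\overline U$. Given $\gamma>0$, put

$$\beta=\|F'(x_0)^{-1}F(x_0)\|,\qquad \alpha=\beta\gamma,\qquad f(t)=\beta-t+\frac{\gamma t^2}{1-\gamma t}.$$

We have $(1-\gamma t)f(t)=2\gamma t^2-(1+\alpha)t+\beta$. So for $\alpha\le3-2\sqrt2$ the least zero of $f$ is

$$s^*=\frac{1+\alpha-\sqrt{(1+\alpha)^2-8\alpha}}{4\gamma},\qquad\text{and}\qquad 0\le\gamma s^*\le\frac{1+\alpha}{4}\le1-\frac1{\sqrt2}. \tag{1.3}$$

For analytic operators, Smale [11] gave a convergence criterion that uses only data at $x_0$. Wang and Han [13] found the optimal constant, and Wang replaced analyticity by a bound on $F''$ (see [12]).

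**Theorem 1.1** [12], [13]. *Let $\alpha\le3-2\sqrt2$. Suppose that $F$ is twice continuously differentiable and*

$$\|F'(x_0)^{-1}F''(x)\|\le\frac{2\gamma}{(1-\gamma\|x-x_0\|)^3} \tag{1.4}$$

*on $\overline U(x_0,(1-1/\sqrt2)/\gamma)\subseteq D$. Then the iterates (1.2) converge to the only zero of $F$ in $\overline U(x_0,s^*)$. Moreover $\|x_{n+1}-x_n\|\le s_{n+1}-s_n$, where $s_0=0$ and $s_{n+1}=s_n-f(s_n)/f'(s_n)$.*

Argyros [1, Theorem 2.5] used a second constant $\gamma_0<\gamma$ to estimate $F'(x_n)^{-1}$, in order to replace $\{s_n\}$ by a finer sequence $\{t_n\}$. Later developments are in [2], [9]. The printed statement is false in two places (Section 3), so what we prove is the corrected Theorem 2.3. Its convergence hypotheses are exactly those of [1].

The simplest related proofs known to us are those of Ferreira and Svaiter [4], [5] and of Lecerf and Saadé [8]; see also [3] for the Lipschitz case. The results in [4], [5], [8] use a single majorant function, which here would give $\{s_n\}$ but not $\{t_n\}$. In [1], $\{t_n\}$ is controlled by a comparison of three sequences, which is stated without proof and relies on the convergence of $\{s_n\}$. Both [1] and [5] prove uniqueness by a second induction along the iterates, followed by a separate argument for the larger ball. Our proof is simpler in two respects:

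- **(a)** The sequence $\{t_n\}$ is bounded directly, by two substitutions in inequality (2.5). Neither a comparison of sequences nor an analysis of Newton's method for $f$ is needed.
- **(b)** Both uniqueness statements are read off from inequality (2.11), with no induction. The same inequality handles the critical case $\gamma_0=\gamma$, $\alpha=3-2\sqrt2$ (Remark 2.4).

The ingredients are classical, and our contribution is the shorter route through them. The estimate of one Newton step goes back to Kantorovich [7]. Bounding the residual by $f(t)$ is the basis of the invariant regions in [4], [5]. Lemma 2.2 is an inequality version of the "first integral" device of [10, Section 12.5]. Averaging $F'$ along a segment is the method that [1] uses for the larger ball.

We use only two outside facts.

- *Banach's lemma.* If $A$ is a bounded operator on $X$ and $\|I-A\|\le1-q$ with $q>0$, then $A$ is invertible and $\|A^{-1}\|\le1/q$.
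- *The mean value inequality.* If $\phi:[0,1]\to X$ is differentiable and $\|\phi'\|\le m$ with $m$ continuous, then $\|\phi(1)-\phi(0)\|\le\int_0^1m$.

## 2. Semilocal Convergence of Newton's Method

**Definition 2.1** [1]. Let $0<\gamma_0\le\gamma$ and $r<1/\gamma$. The *$(\gamma_0,\gamma)$ condition* holds in $\overline U(x_0,r)\subseteq D$ if, for all $x,y$ in this ball,

$$\|F'(x_0)^{-1}[F'(x)-F'(y)]\|\le\frac{2\gamma\|x-y\|}{(1-\gamma\|x-x_0\|)^3} \tag{2.1}$$

and

$$\|F'(x_0)^{-1}[F'(x)-F'(x_0)]\|\le\frac1{(1-\gamma_0\|x-x_0\|)^2}-1. \tag{2.2}$$

In [1], (2.1) is written with $y+t(x-y)$, $t\in[0,1]$, in place of $x$. This is equivalent because the ball is convex.

Put

$$p(t)=2-\frac1{(1-\gamma_0t)^2},\qquad g(v,w)=\frac{\gamma(w-v)^2}{(1-\gamma v)^2(1-\gamma w)}, \tag{2.3}$$

and define

$$t_0=0,\quad b_0=\beta,\qquad t_{n+1}=t_n+\frac{b_n}{p(t_n)},\quad b_{n+1}=g(t_n,t_{n+1}). \tag{2.4}$$

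**Lemma 2.2.** *If $0<\gamma_0<\gamma$ and $\alpha\le3-2\sqrt2$, then $\{t_n\}$ is well defined and nondecreasing, and it has a limit $t^*\le s^*$.*

**Proof.** On $[0,s^*]$ the function $p$ is decreasing, and $0<p\le1$ by (1.3). Since $f(t)=\beta-2t+t/(1-\gamma t)$,

$$f(v)-f(w)=\Big[2-\frac1{(1-\gamma v)(1-\gamma w)}\Big](w-v).$$

Adding $g(v,w)$ gives, for $0\le v\le w\le s^*$,

$$f(v)-f(w)+g(v,w)=\Big[2-\frac1{(1-\gamma v)^2}\Big](w-v)\le p(v)(w-v). \tag{2.5}$$

We claim that $0\le t_n\le s^*$ and $0\le b_n\le f(t_n)$. This holds for $n=0$. Assume it for $n$, and take $v=t_n$ in (2.5).

- The choice $w=s^*$ gives $b_n\le f(t_n)\le p(t_n)(s^*-t_n)$. Hence $t_n\le t_{n+1}\le s^*$.
- The choice $w=t_{n+1}$ gives $f(t_n)-f(t_{n+1})+b_{n+1}\le b_n\le f(t_n)$. Hence $0\le b_{n+1}\le f(t_{n+1})$.

This proves the claim and the lemma. ■

**Theorem 2.3.** *Let $0<\gamma_0<\gamma$ and $\alpha\le3-2\sqrt2$, and let the $(\gamma_0,\gamma)$ condition hold in $\overline U(x_0,s^*)\subseteq D$. Then the iterates (1.2) exist, lie in $\overline U(x_0,t^*)$, and converge to a zero $x^*\in\overline U(x_0,t^*)$ of $F$. There is no other zero in $\overline U(x_0,s^*)$, and for all $n\ge0$*

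$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n, \tag{2.6}$$

$$\|x_n-x^*\|\le t^*-t_n. \tag{2.7}$$

*Suppose in addition that $0<\gamma_1\le\gamma$, that*

$$R=\frac1{\gamma_1}\Big[1-\frac1{2(1-\gamma_1s^*)}\Big]>s^*, \tag{2.8}$$

*and that (2.2) holds on $U(x_0,R)\subseteq D$ with $\gamma_1$ in place of $\gamma_0$. Then $x^*$ is the only zero of $F$ in $U(x_0,R)$.*

**Proof.** Replacing $F$ by $x\mapsto F'(x_0)^{-1}F(x_0+x)$, we may assume that $x_0=0$ and $F'(0)=I$.

*Convergence.* We show by induction that

$$\|x_n\|\le t_n,\qquad\|F(x_n)\|\le b_n. \tag{2.9}$$

This holds for $n=0$. If it holds for $n$, then (2.2) gives $\|I-F'(x_n)\|\le1-p(t_n)$. By Banach's lemma the step $\Delta=x_{n+1}-x_n$ exists, and $\|\Delta\|\le b_n/p(t_n)$. This is (2.6), and it implies $\|x_{n+1}\|\le t_{n+1}\le s^*$.

Next, $F(x_{n+1})=F(x_n+\Delta)-F(x_n)-F'(x_n)\Delta$. The mean value inequality and (2.1), with $x=x_n$ and $y=x_n+\tau\Delta$, give

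$$\|F(x_{n+1})\|\le\int_0^1\frac{2\gamma\tau\|\Delta\|^2}{(1-\gamma t_n)^3}\,d\tau\le\frac{\gamma(t_{n+1}-t_n)^2}{(1-\gamma t_n)^3}\le b_{n+1}. \tag{2.10}$$

The induction is complete. By (2.6) and Lemma 2.2, $\{x_n\}$ converges to a point $x^*$ satisfying (2.7). Since $\|F(x_n)\|\le b_n\le t_{n+1}-t_n\to0$, we have $F(x^*)=0$.

*Uniqueness.* Suppose that (2.2) holds with a constant $c$ in place of $\gamma_0$, on a ball about $0$ of radius less than $1/c$. For $x,y$ in that ball, the mean value inequality for $F-I$ gives

$$\begin{aligned}\|F(y)-F(x)\|&\ge\Big[2-\int_0^1\frac{d\tau}{\big(1-c(1-\tau)\|x\|-c\tau\|y\|\big)^2}\Big]\|y-x\|\\&=\Big[2-\frac1{(1-c\|x\|)(1-c\|y\|)}\Big]\|y-x\|.\end{aligned} \tag{2.11}$$

Take $x=x^*$. If $c=\gamma_0$ and $\|y\|\le s^*$, the last bracket is at least $p(s^*)>0$. If $c=\gamma_1$ and $\|y\|<R$, it is positive because $(1-\gamma_1s^*)(1-\gamma_1R)=\frac12$. In both cases $F(y)=0$ forces $y=x^*$. ■

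The next two remarks extend the theorem. Together they also recover Theorem 1.1. We keep the normalization used in the proof.

**Remark 2.4.** Lemma 2.2 and Theorem 2.3 remain true for $\gamma_0=\gamma$. The strict inequality was used only to ensure $p(s^*)>0$, so suppose that $p(s^*)=0$. Then $t_0<s^*$. If $t_n<s^*$, then $p(t_n)>0$ and $g(t_n,s^*)>0$, so the first substitution in (2.5) gives $t_{n+1}<s^*$. Thus only uniqueness in $\overline U(0,s^*)$ needs attention.

Let $y$ be a zero in this ball, and use (2.11) with $x=x_n$ and $c=\gamma_0$. By the inequality $ab\le(a^2+b^2)/2$, the bracket is at least $[p(t_n)+p(s^*)]/2=p(t_n)/2$. Hence

$$\|y-x_n\|\le\frac{2b_n}{p(t_n)}=2(t_{n+1}-t_n)\to0,$$

and $y=x^*$. Bounds of this form are familiar from Gragg and Tapia [6].

When $\gamma_0=\gamma$ we have $p=-f'$, and (2.5) is an equality. The second substitution then gives $b_n=f(t_n)$ for all $n$, so $t_n=s_n$.

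**Remark 2.5.** For twice differentiable $F$, hypothesis (2.1) may be replaced by (1.4) on $\overline U(x_0,s^*)$. Indeed, (2.1) was used only in (2.10). Condition (1.4) reads $\|F''(x)\|\le f''(\|x\|)$. With $h=t_{n+1}-t_n$ it gives

$$\|F'(x_n+\tau\Delta)-F'(x_n)\|\le f'(t_n+\tau h)-f'(t_n).$$

Integrating and using the equality in (2.5), we get $\|F(x_{n+1})\|\le f(t_{n+1})-f(t_n)-f'(t_n)h=b_{n+1}$. Integrating (1.4) along a ray also gives (2.2) with $\gamma_0=\gamma$.

## 3. Comparison with the Printed Theorem

This section is not needed for the proof. It justifies the two differences between Theorem 2.3 and [1, Theorem 2.5].

The first concerns the recurrence. The sequence printed in [1], which we call $\{\tilde t_n\}$, is (2.4) with $g$ replaced by

$$\tilde g(v,w)=\frac{\gamma[2-\gamma(v+w)](w-v)^2}{[(1-\gamma v)(1-\gamma w)]^2}=\Big(1+\frac{1-\gamma v}{1-\gamma w}\Big)g(v,w). \tag{3.1}$$

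According to [1, Remark 2.4], the sequence should equal $\{s_n\}$ when $\gamma_0=\gamma$. This is true for $g$, which is the Taylor remainder of $f$, but not for $\tilde g$. With $\tilde g$, both Lemma 2.3 and Theorem 2.5 of [1] fail.

**Example 3.1.** Let $X=Y=D=\mathbf R$, $F(x)=\frac16-x$, $x_0=0$ and $\gamma=1$. The convergence hypotheses hold for every $\gamma_0\in(0,1)$, with $\beta=\frac16$ and $s^*=\frac14$. As $\gamma_0\to1$,

$$\tilde t_2\to\frac16+\frac{11/150}{14/25}=\frac{25}{84}>s^*,\qquad p(\tilde t_2)\to2-\Big(\frac{84}{59}\Big)^2<0.$$

So $\tilde t_3<\tilde t_2$ for $\gamma_0$ near $1$, and the bound $\|x_3-x_2\|\le\tilde t_3-\tilde t_2$ is impossible.

Nothing is lost by the correction. Whenever $\{\tilde t_n\}$ has the properties asserted in [1, Lemma 2.3], the printed conclusions about it follow from ours. We leave aside the case $\beta=0$, in which all the scalar sequences vanish.

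**Corollary 3.2.** *Assume the convergence hypotheses of Theorem 2.3, with $\beta>0$. Then $t_{n+1}-t_n\le s_{n+1}-s_n$ for all $n$.*

*If $\{\tilde t_n\}$ is well defined, strictly increasing and stays below $1/\gamma$, with limit $\tilde t^*$, then also $t_{n+1}-t_n\le\tilde t_{n+1}-\tilde t_n$. In that case (2.6) and (2.7) hold for $\{\tilde t_n\}$, and $\overline U(x_0,\tilde t^*)$ contains the iterates and $x^*$. If moreover $\tilde t^*\le s^*$, this ball contains no other zero.*

**Proof.** Let $\{u_n\}$ be $\{s_n\}$ or $\{\tilde t_n\}$. By Remark 2.4 in the first case, and by the assumption and (3.1) in the second, it increases strictly in $[0,1/\gamma)$ and satisfies

$$u_0=0,\qquad u_1=\beta,\qquad p(u_n)(u_{n+1}-u_n)\ge g(u_{n-1},u_n)>0\quad(n\ge1).$$

Now $p$ is decreasing, and $g(v,v+h)$ is nondecreasing in both $v$ and $h\ge0$. So if $n\ge1$ and $t_{k+1}-t_k\le u_{k+1}-u_k$ for all $k<n$, then

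$$t_{n+1}-t_n=\frac{g(t_{n-1},t_n)}{p(t_n)}\le\frac{g(u_{n-1},u_n)}{p(u_n)}\le u_{n+1}-u_n.$$

The other assertions follow from Theorem 2.3 by summing these inequalities. ■

The second difference concerns uniqueness in $U(x_0,R)$. The hypotheses of [1] bound $F'$ only on $\overline U(x_0,s^*)$. They must be extended, since otherwise $F$ could be altered outside that ball to create another zero. Furthermore, [1] allows any $\gamma_1\in(0,\gamma]$ such that

$$\|F'(x_0)^{-1}[F'(x)-F'(x_0)]\|\le\frac{2\gamma_1\|x-x_0\|}{(1-\gamma_1\|x-x_0\|)^3}. \tag{3.2}$$

If (2.2) holds on $U(x_0,R)$ and $\gamma_1\ge\gamma_0$, Theorem 2.3 gives the printed conclusion, because the right side of (2.2) increases with its constant. For $\gamma_1<\gamma_0$ that conclusion can fail, even when (2.1), (2.2) and (3.2) hold on all of $D$.

**Example 3.3.** Let $X=Y=\mathbf R$, $D=(-1,1)$, $x_0=0$, and

$$F(x)=\frac16-x+\int_0^x\omega,\qquad \omega(x)=\begin{cases}0,&x\le0,\\ \min\{3x^2,2x\},&x\ge0.\end{cases}$$

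Take $\gamma=1$, $\gamma_0=\frac34$ and $\gamma_1=\frac49$. Then $\alpha=\frac16$, $s^*=\frac14$ and $R=\frac{63}{64}$. The three conditions hold on $D$ for the following reasons.

- For $u<v$, the slope of the chord of $\omega$ over $[u,v]$ lies between $0$ and $2+3\max\{u,0\}$. Hence $|\omega(x)-\omega(y)|\le(2+3|x|)|x-y|$, which implies (2.1).
- For $0\le x<1$ we have $3x^2\le\frac32x+\frac{27}{16}x^2\le(1-\frac34x)^{-2}-1$, which gives (2.2).
- Since $u(1-u)^3\le\frac{27}{256}$ on $[0,1]$, we have $3x(1-\frac49x)^3\le\frac{729}{1024}<\frac89$ for $0\le x<1$, which gives (3.2).

For $x\ge\frac23$, however, $F(x)=\frac1{54}-x(1-x)$, so $F(\frac23)<0<F(\frac{63}{64})$. Thus $F$ has a second zero in $U(x_0,R)$.

**Remark 3.4.** Condition (3.2) does give uniqueness with a different radius. Assume the convergence hypotheses of Theorem 2.3, and let (3.2) hold on $U(x_0,\rho)\subseteq D$, where $s^*<\rho<1/\gamma_1$. Put $A=\gamma_1s^*$ and $B=\gamma_1\rho$. The strictly increasing function $2u/(1-u)^3$ has primitive $u^2/(1-u)^2$, so its mean over $[A,B]$ is

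$$\frac{A+B-2AB}{(1-A)^2(1-B)^2}.$$

If this number is at most $1$, the argument of (2.11) shows that $x^*$ is the only zero in $U(x_0,\rho)$.
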